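# THE WORST-CASE LAST-ITERATE RATE OF THE MALITSKY–SEMENOV ALGORITHM DEPENDS ON MONOTONICITY OUTSIDE THE ADMISSIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The Malitsky–Semenov algorithm replaces one projection in the Popov method by a projection onto a half-space. We study its last iterate for an $L$-Lipschitz mapping and a constant step $\lambda\in(0,1/(3L))$. For every $N\ge2$, we construct a problem with a mapping monotone on the admissible set for which the gap and the residual at step $N$ are at least of order $N^{-1/2+c_0(\lambda L)^2}$, where $c_0>0$ is an absolute constant. The Popov method has rate $O(N^{-1/2})$ on this class. We also prove that the Malitsky–Semenov algorithm has rate $O(N^{-1/2})$ if the mapping is monotone on the whole Hilbert space, although the algorithm evaluates the mapping only at admissible points.*

**Keywords:** *variational inequality, monotone mapping, subgradient extragradient method, last iterate, lower bound.*

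## PROBLEM STATEMENT

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed, and convex, and $A:H\to H$ is Lipschitz with a constant $L>0$. We study the problem

$$\text{find } x\in C:\ (Ax,y-x)\ge0\quad\forall y\in C, \tag{1}$$

whose solution set $VI(A,C)$ is assumed to be nonempty. Two monotonicity conditions will be compared:

- (MC) $(Ax-Ay,x-y)\ge0$ for all $x,y\in C$;
- (MH) $(Ax-Ay,x-y)\ge0$ for all $x,y\in H$.

Let $P_C$ be the metric projection onto $C$, and let $N_Cy$ be the normal cone at $y\in C$. The usual measures of accuracy are the natural residual $\|y-P_C(y-\lambda Ay)\|$ and

$$r(y)=\operatorname{dist}(0,Ay+N_Cy),\qquad \operatorname{gap}(y)=\sup_{z\in C}(Ay,y-z).$$

The natural residual is at most $\lambda r(y)$. For bounded $C$, the gap is at most $r(y)\operatorname{diam}C$.

An iteration of the Korpelevich method [2] takes two values of $A$ and two projections onto $C$. The Popov method [3],

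$$x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad y_{n+1}=P_C(x_{n+1}-\lambda Ay_n),$$

saves one value of $A$. Using a device from [4, 5], Malitsky and Semenov [1] also saved a projection: in the first formula, they replaced $C$ by a supporting half-space. They proved weak convergence for $\lambda<1/(3L)$ under (MH). Their algorithm evaluates $A$ only on $C$, and their proof uses only (MC).

For the Korpelevich and Popov methods, (MC) also suffices for a rate. Cai, Oikonomou, and Zheng [6] proved an $O(N^{-1/2})$ bound for the last iterates of both methods. Gorbunov, Taylor, and Gidel [7] obtained such a bound for the Popov method independently. This order is exact even without constraints [8], and it holds for the reflected gradient method as well [9]. The proofs in [6, 7] use the inclusion $x_n\in C$, which is lost in the algorithm of [1]. We know of no published last-iterate rate for that algorithm on general constrained monotone problems, and of no lower bound for it beyond $N^{-1/2}$.

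We ask whether the theorem of [1] can be strengthened to the rate of the Popov method. For every $\lambda\in(0,1/(3L))$, the answer depends on which monotonicity condition is assumed.

- Under (MC), it cannot. The worst-case error at step $N$ is at least of order $N^{-1/2+c_0(\lambda L)^2}$ (Theorem 1). The examples depend on $N$, and their admissible sets are polytopes of dimension $O(N)$.
- Under (MH), it can: $r(y_N)=O(N^{-1/2})$ (Theorem 2).

It is known that a monotone Lipschitz mapping on a finite set may have no monotone extension with the same Lipschitz constant [10]. Theorems 1 and 2 show that extendability from a convex set can change the exponent in the rate of an algorithm.

## AUXILIARY STATEMENTS

Constants in $O(\cdot)$ are absolute unless a subscript shows what they depend on. Recall that $y=P_Cx$ if and only if $y\in C$ and $x-y\in N_Cy$. We also use the McShane theorem [11]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

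The first lemma is the only place where (MH), rather than (MC), is needed. It combines the transportation formula of [12] with a standard estimate for Lipschitz mappings (cf. [13]).

**LEMMA 1.** Let $F$ be monotone and $h$-Lipschitz on $H$, and let $\bar u=\sum_j\theta_ju_j$ be a convex combination. Then

$$\Big\|\sum_j\theta_jFu_j-F\bar u\Big\|^2\le4h\kappa,\qquad \kappa=\frac12\sum_{i,j}\theta_i\theta_j(Fu_i-Fu_j,u_i-u_j).$$

**Proof.** Put $f=\sum_j\theta_jFu_j-F\bar u$. Since $\kappa=\sum_j\theta_j(Fu_j,u_j-\bar u)$, every $w\in H$ satisfies

$$0\le\sum_j\theta_j(Fu_j-F(\bar u+w),u_j-\bar u-w)\le\kappa-(f,w)+h\|w\|^2.$$

Take $w=f/(2h)$. ∎

We next prepare a function for the example. Fix a nondecreasing $\alpha\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,1/5]$ and to $1$ on $[2/5,\infty)$. Fix a nonincreasing $\beta\in C^\infty(\mathbb R)$ equal to $1$ on $(-\infty,2/5]$, positive on $(-\infty,3/5)$, and zero on $[3/5,\infty)$.

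For $\gamma\in[0,1/4]$, the function $W(u)=u^{\gamma-1}e^u$ strictly decreases on $[1/5,3/5]$. Hence $p=\int W\alpha'\,du$ and $q=-\int W(\beta^2)'\,du$ satisfy $p>q>0$. Put

$$\nu=\frac q{p-q},\qquad \rho=\beta\sqrt{1+\nu\alpha},\qquad \chi=\rho e^{\mathrm iM\alpha},$$

where $M>0$ is chosen below. The number $\nu$ is continuous in $\gamma$, so $\nu=O(1)$. We have

$$\int_0^\infty W(\rho^2)'\,du=0,\qquad \int_0^\infty\sqrt u\,W(\rho^2)'\,du<0. \tag{2}$$

Indeed, the first integral equals $\nu p-(1+\nu)q$. In the second we may therefore replace $\sqrt u$ by $\sqrt u-\sqrt{2/5}$, which makes the integrand nonpositive and not identically zero.

**LEMMA 2.** There is an absolute constant $M$ such that, for all $\gamma\in[0,1/4]$, the function

$$\Psi_0(\sigma)=\operatorname{Re}\int_0^\infty \mathrm i\,t^{2\gamma-2}e^{t^2}\,\overline{\chi'(t^2)}\,\chi(t^2)\,e^{\mathrm i\sigma t}\,dt$$

satisfies $\Psi_0(0)-\Psi_0(\sigma)\ge\min\{\sigma^2,1\}$ for all $\sigma\in\mathbb R$.

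**Proof.** We have $\mathrm i\overline{\chi'}\chi=M\alpha'\rho^2+\mathrm i\rho\rho'$. Thus, with $\alpha',\rho,\rho'$ evaluated at $t^2$,

$$\Psi_0(0)-\Psi_0(\sigma)=M\int t^{2\gamma-2}e^{t^2}\alpha'\rho^2(1-\cos\sigma t)\,dt+\int t^{2\gamma-2}e^{t^2}\rho\rho'\sin\sigma t\,dt.$$

The first integral is at least $\int_0^\infty\alpha'(t^2)(1-\cos\sigma t)\,dt$. This continuous function of $\sigma$ is positive for $\sigma\ne0$, has a positive second derivative at zero, and has a positive limit at infinity. It is therefore at least a fixed positive multiple of $\min\{\sigma^2,1\}$.

The second integral is $O(1)$ and does not involve $M$. By (2), it is unchanged when $\sin\sigma t$ is replaced by $\sin\sigma t-\sigma t$, so it is also $O(|\sigma|^3)$. A sufficiently large $M$ gives the claim. ∎

We fix this $M$. Then $\chi$ and $\chi'$ are bounded by absolute constants.

## ALGORITHM DESCRIPTION

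**Algorithm 1** [1]

1. Choose $x_0,y_0\in C$ and $\lambda>0$.
2. Put $x_1=P_C(x_0-\lambda Ay_0)$ and $y_1=P_C(x_1-\lambda Ay_0)$.
3. For $n\ge1$, put
$$c_n=x_n-\lambda Ay_{n-1}-y_n,\qquad H_n=\{z\in H:(c_n,z-y_n)\le0\},$$
$$x_{n+1}=P_{H_n}(x_n-\lambda Ay_n),\qquad y_{n+1}=P_C(x_{n+1}-\lambda Ay_n).$$

We omit the stopping test of [1], which is met only when both sequences have become constant. Note that $c_n\in N_Cy_n$. From now on, $h=\lambda L\in(0,1/3)$, $F=\lambda A$, and

$$F_n=Fy_n,\qquad d_n=y_n-y_{n-1},\qquad \Delta_n=F_n-F_{n-1},\qquad p_n=x_{n+1}-y_n.$$

**LEMMA 3.** For each $n\ge1$, there is a number $s_n\le1$ such that

$$p_n=s_nc_n-\Delta_n,\qquad d_n=p_{n-1}-F_{n-1}-c_n, \tag{3}$$

$$\max\{\|p_n\|,\|s_nc_n\|\}\le\|\Delta_n\|\le h\|d_n\|. \tag{4}$$

**Proof.** The vector $p_n$ is the projection of $c_n-\Delta_n$ onto $\{z:(c_n,z)\le0\}$. This gives the first equality with $s_n=\min\{1,(\Delta_n,c_n)/\|c_n\|^2\}$, or with $s_n=0$ if $c_n=0$. In all cases $\|s_nc_n\|^2\le(\Delta_n,s_nc_n)$, which implies (4). The second equality restates the definition of $c_n$. ∎

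**LEMMA 4.** Under (MH), for every $z\in VI(A,C)$,

$$\Sigma:=\sum_{n\ge1}\|d_n\|^2=O(\|x_0-z\|^2+\|y_0-z\|^2).$$

**Proof.** By [1, Lemma 3], for $n\ge1$,

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-2h)\|p_n\|^2-(1-h)\|x_n-y_n\|^2+h\|p_{n-1}\|^2.$$

Summation gives $\frac23\sum_{n\ge1}\|x_n-y_n\|^2\le\|x_1-z\|^2+\|p_0\|^2$. Next, $\|d_n\|\le\|x_n-y_n\|+\|p_{n-1}\|$, and $\|p_{n-1}\|\le\|d_{n-1}\|/3$ for $n\ge2$. The Minkowski inequality for finite sums yields $\Sigma=O(\|x_1-z\|^2+\|p_0\|^2)$. Finally, $p_0=x_1-y_0$, and $z=P_C(z-Fz)$ implies $\|x_1-z\|\le\|x_0-z\|+h\|y_0-z\|$. ∎

## EXAMPLE DESCRIPTION

In the example, an oscillating component of $A$ normal to $C$ keeps $x_n-\lambda Ay_n$ inside $H_n$. The sequence $(x_n)$ then accumulates values of $A$ without being projected, as in dual methods [14]. Along $C$, the mapping is a family of rotations with different frequencies. The projections that produce $y_n$ transfer amplitude from slow rotations to fast ones, so the iterates accelerate. We construct the trajectory first and obtain $C$ as a convex hull.

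Let $\gamma\in(0,1/4]$ and $N\ge2$. A real number $b$ and an integer $m\ge16$, both independent of $N$, will be chosen below. Put

$$\tau_n=m+N-n\quad(0\le n\le N+1),\qquad \delta=\tfrac13\,2^{-1/(2\gamma)}.$$

Let $V$ be the real Hilbert space of complex square-integrable functions on $[\delta\tau_0^{-1/2},m^{-1/2}]$ with the scalar product

$$(f,g)=\operatorname{Re}\int\bar fg\;\theta^{2\gamma-3}e^{b\theta}\,d\theta.$$

Put $\zeta=e^{\mathrm i\theta}\cos\theta$ and $\omega=\sin\theta\cos\theta$, so that $(\zeta-1)/(\mathrm i\omega)=2-\zeta^{-1}=e^{\mathrm i\theta}/\cos\theta$. The operator $S$ of multiplication by $-\mathrm i\omega$ is skew-symmetric on $V$, and $\|S\|\le m^{-1/2}$. Define

$$X_n=\zeta^{-\tau_n}\chi(\theta^2\tau_n),\qquad Y_n=\frac{X_{n+1}-X_n}{\mathrm i\omega},\qquad \Gamma_n=2X_n-X_{n-1}-Y_n$$

for $0\le n\le N+1$, $0\le n\le N$, and $1\le n\le N$, respectively. Then

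$$X_{n+1}=X_n-SY_n,\qquad \Gamma_n=X_n-SY_{n-1}-Y_n. \tag{5}$$

With $\chi_0=\chi(\theta^2\tau_n)$ and $\chi_\pm=\chi(\theta^2\tau_n\pm\theta^2)$, we have

$$Y_n=\zeta^{-\tau_n}\Big[(2-\zeta^{-1})\chi_0+\frac{\zeta(\chi_--\chi_0)}{\mathrm i\omega}\Big],\qquad
\Gamma_n=\zeta^{-\tau_n}\Big[\frac{\chi_0-\chi_+}{\zeta}-\frac{\zeta(\chi_--\chi_0)}{\mathrm i\omega}\Big]. \tag{6}$$

The functions $X_n,X_{n+1},Y_n,\Gamma_n$ vanish for $\theta\ge\tau_n^{-1/2}$, and $\Gamma_n$ also vanishes for $\theta\le\frac13\tau_n^{-1/2}$. For $\theta\le\tau_n^{-1/2}$, we have $1\le|\zeta|^{-\tau_n}\le e$. Hence, pointwise,

$$|X_n|+|Y_n|=O(1),\qquad |\Gamma_n|+|X_n-Y_n|+|X_{n+1}-Y_n|=O(\theta). \tag{7}$$

The key property is that $\Gamma_n$ is an outer normal at $Y_n$ to the convex hull of the entire trajectory.

**LEMMA 5.** There are numbers $b=b(\gamma)$ and $m_0(\gamma)$ such that, for $m\ge m_0(\gamma)$ and all $N\ge2$,

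$$(\Gamma_n,Y_n)>0,\qquad(\Gamma_n,Y_k-Y_n)\le0\qquad(1\le n\le N,\ 0\le k\le N).$$

**Proof.** Put $\varepsilon=\tau_n^{-1/2}$, $\sigma=\varepsilon(k-n)$, and $s=\tau_k/\tau_n=1-\varepsilon\sigma$. The substitution $\theta=\varepsilon t$ gives $(\Gamma_n,Y_k)=\varepsilon^{2\gamma-1}\Psi(\varepsilon,\sigma)$, where

$$\Psi(\varepsilon,\sigma)=\operatorname{Re}\int_{1/3}^1G(\varepsilon,1-\varepsilon\sigma,t)\,e^{b\varepsilon t+\mathrm i\sigma t}\,dt,$$

$$G(\varepsilon,s,t)=t^{2\gamma-3}(\cos\varepsilon t)^{-(1+s)/\varepsilon^2}\,\overline{g_1}\,g_2.$$

Here $\varepsilon g_1$ is the second bracket in (6) with $\chi_0=\chi(t^2)$ and $\chi_\pm=\chi(t^2\pm\varepsilon^2t^2)$. The factor $g_2$ is the first bracket with $\chi_0=\chi(st^2)$ and $\chi_-=\chi(st^2-\varepsilon^2t^2)$.

The functions $(\chi_\pm-\chi_0)/\varepsilon^2$, $\varepsilon/\omega$, and $\varepsilon^{-2}\ln\cos\varepsilon t$ extend smoothly to $\varepsilon=0$. Thus $G$ is smooth on $[0,1/4]\times[0,\infty)\times[1/3,1]$. It does not depend on $b,m,N$, and it vanishes when $t\in\{1/3,1\}$ or $s\ge9$. At $\varepsilon=0$, we have $g_1=-\mathrm it\chi'(t^2)$ and $g_2=\chi(st^2)$, so $\Psi(0,\cdot)=\Psi_0$.

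The derivative $\partial_\varepsilon\partial_\sigma\Psi(0,0)$ is an affine function of $b$ with slope

$$\operatorname{Re}\int_{1/3}^1\mathrm it^2G(0,1,t)\,dt=-\frac14\int_0^\infty\sqrt u\,W(\rho^2)'\,du.$$

By (2), the slope is nonzero. Choose $b$ so that $\partial_\varepsilon\partial_\sigma\Psi(0,0)=0$.

Integration by parts in $t$ gives $\Psi(\varepsilon,\sigma)=O_\gamma(1/|\sigma|)$ uniformly for $0\le\varepsilon\le1/4$ and $\varepsilon\sigma\le1$. In particular, Lemma 2 implies $\Psi_0(0)\ge1$, so $\Psi(\varepsilon,0)\ge1/2$ for small $\varepsilon$. Choose $\sigma_0=\sigma_0(\gamma)\ge1$ such that $|\Psi(\varepsilon,\sigma)|\le1/4$ for $|\sigma|\ge\sigma_0$. This proves the first inequality of the lemma, and the second one when $|\sigma|\ge\sigma_0$.

For the remaining $k\ne n$, we have $\varepsilon\le|\sigma|\le\sigma_0$. The function $\Psi(\varepsilon,\cdot)-\Psi_0$ has second derivative $O_\gamma(\varepsilon)$ on $[-\sigma_0,\sigma_0]$. By the choice of $b$, its first derivative at zero is $O_\gamma(\varepsilon^2)$. Since $\varepsilon^2|\sigma|\le\varepsilon\sigma^2$, Lemma 2 gives

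$$\Psi(\varepsilon,0)-\Psi(\varepsilon,\sigma)\ge\min\{\sigma^2,1\}-O_\gamma(\varepsilon\sigma^2).$$

The right side is positive when $\varepsilon$ is small in terms of $\gamma$. It remains to note that $\varepsilon\le m^{-1/2}$. ∎

We fix this $b$ and increase $m_0(\gamma)$ so that $m\ge m_0(\gamma)$ also implies $m\ge\max\{16,1/\gamma\}$ and $1/2\le e^{b\theta}\le2$ for $0<\theta\le m^{-1/2}$.

**LEMMA 6.** There is an absolute constant $K\ge1$ such that the following statements hold for $m\ge m_0(\gamma)$.

(a) For $1\le n\le N$ and $j\in\{0,1\}$, we have $(\Gamma_n,X_{n+1}-Y_n)\le K\tau_n^{-\gamma}$ and $(\Gamma_n,X_j-Y_j)\le K\tau_0^{-\gamma}$.

(b) For $0\le k<n\le N$, we have $\|Y_n-Y_k\|^2\ge(K\gamma)^{-1}\tau_n^{-\gamma}$.

(c) For $0\le n\le N$, we have $\|X_n\|+\|Y_n\|=O_\gamma(\tau_0^{(1-\gamma)/2})$ and $\|SY_n\|=O_\gamma(1)$.

(d) There is a unit vector $w\in V$, orthogonal to all $\Gamma_n$, such that $\ell=-(SY_N,w)$ is positive and independent of $N$.

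**Proof.** By (7), both integrands in (a), including the weight, are $O(\theta^{2\gamma-1})$. They are supported where $\theta\sqrt{\tau_n}\in[1/3,1]$ and $\theta\sqrt{\tau_0}\in[1/3,2]$, respectively. This proves (a). Statement (c) follows from (7) and $\omega\le\theta$ by integration.

To prove (b), let $j=n-k$ and $\theta\sqrt{\tau_k}\in[\delta,1/3]$. All values of $\chi$ occurring in $Y_n$ and $Y_k$ then equal one, so $|Y_n-Y_k|\ge|1-\zeta^j|$. Moreover, $|1-\zeta^j|\ge\theta/2$. Indeed, if $j\theta\le\pi/2$, then $|1-\zeta^j|\ge\sin j\theta\ge\sin\theta$. Otherwise, $|\zeta|^j\le e^{-j\theta^2/2}\le e^{-\pi\theta/4}\le1-\theta/2$. Integrating over this range of $\theta$, we get

$$\|Y_n-Y_k\|^2\ge\frac{3^{-2\gamma}-\delta^{2\gamma}}{16\gamma}\,\tau_k^{-\gamma}=\frac{3^{-2\gamma}}{32\gamma}\,\tau_k^{-\gamma}.$$

This proves (b) if $\tau_k\le2\tau_n$. If $\tau_k>2\tau_n$, then $j>\tau_k/2$, and $|\zeta|^j\le e^{-1/144}$ for $\theta\sqrt{\tau_k}\in[1/6,1/3]$. Integration over this range bounds $\|Y_n-Y_k\|^2$ below by an absolute positive multiple of $\tau_k^{1-\gamma}$. Since $\tau_k^{1-\gamma}\ge m\tau_n^{-\gamma}\ge\gamma^{-1}\tau_n^{-\gamma}$, statement (b) follows.

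For (d), let $B$ be the interval on which $\theta^2(m-1)<3/5<\theta^2m$. By (6), on $B$ we have $\Gamma_n=0$ for $n<N$ and $\Gamma_N=-Y_N\ne0$. Thus $w=\mathrm i1_BY_N/\|1_BY_N\|$ is orthogonal to all $\Gamma_n$, and $\ell=\|\sqrt\omega\,1_BY_N\|^2/\|1_BY_N\|>0$. Neither $B$ nor the restriction of $Y_N$ to $B$ depends on $N$. ∎

## MAIN RESULTS

**THEOREM 1.** There is an absolute constant $c_0>0$, and for each $h\in(0,1/3)$ there is $c(h)>0$, with the following property. Let $\lambda,L>0$, $\lambda L=h$, and $N\ge2$. Then there exist a Euclidean space $H$ of dimension at most $2N+7$, a polytope $C\subset H$ of diameter $D>0$, an $L$-Lipschitz mapping $A:H\to H$ satisfying (MC), and points $x_0,y_0\in C$ for which Algorithm 1 gives

$$\min\Big\{\frac{\operatorname{gap}(y_N)}{LD},\ \|y_N-P_C(y_N-\lambda Ay_N)\|,\ \operatorname{dist}(x_N,C)\Big\}\ge c(h)\,D\,N^{-1/2+c_0h^2}. \tag{8}$$

**Proof.** Put $\gamma=(h/(48K))^2$ and $c_0=\frac12(48K)^{-2}$, so that $\gamma/2=c_0h^2$. Put $\eta=h/3$, and fix an integer $m\ge\max\{m_0(\gamma),\eta^{-2}\}$ depending only on $h$. Let

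$$\kappa=\sqrt K\,\tau_0^{-\gamma/2},\qquad a_n=2\sqrt K\,\tau_n^{-\gamma/2},\qquad R=\tau_0^{(1-\gamma)/2}.$$

We first work in the real Hilbert space $H=V\times\mathbb C\times\mathbb R$. The second factor accommodates step 2 of the algorithm, and the third carries the oscillation. Define $x_n=(X_n,x_n',\xi_n)$ for $n\le N+1$ and $y_n=(Y_n,y_n',0)$ for $n\le N$ by the following table.

| | $x_n'$ | $y_n'$ | $\xi_n$ |
|---|---|---|---|
| $n=0$ | $3\mathrm i\kappa-2\kappa/\eta$ | $2\kappa/\eta+2\mathrm i\kappa/\eta^2$ | $0$ |
| $n=1$ | $\mathrm i\kappa$ | $2\kappa/\eta$ | $0$ |
| $n\ge2$ | $-\mathrm i\kappa$ | $0$ | $(-1)^na_n$ |

Identify $w$ with $(w,0,0)$, and put

$$C=\operatorname{conv}\{0,\,x_0,\,x_1,\,y_0,\dots,y_N,\,y_N+Rw\}\subset V\times\mathbb C\times\{0\}.$$

*The mapping.* Let $\varphi_0=a_1$, and let $\varphi_n=\xi_n-\xi_{n+1}$ for $1\le n\le N$. For $k<n$, Lemma 6(b) gives

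$$|\varphi_n-\varphi_k|\le4a_{n+1}\le8a_n\le16K\sqrt\gamma\,\|Y_n-Y_k\|=\eta\|Y_n-Y_k\|.$$

By the McShane theorem, there is an $\eta$-Lipschitz function $\varphi:V\to\mathbb R$ with $\varphi(Y_n)=\varphi_n$. Define $A=F/\lambda$ by

$$F(v,u,\xi)=(Sv,\ \mathrm i\eta u,\ \varphi(v)).$$

The Lipschitz constant of $F$ is at most $\sqrt2\eta<h$. For $x,y\in C$, we have $(Fx-Fy,x-y)=0$, so (MC) holds. Also $0\in VI(A,C)$, since $F0$ is orthogonal to $C$.

*The trajectory.* By (5) and the table,

$$x_0-Fy_0=x_1-(0,0,\varphi_0),\qquad x_n-Fy_n=x_{n+1}\quad(1\le n\le N).$$

In particular, $x_1=P_C(x_0-Fy_0)$. For $1\le n\le N$, the vector $c_n=x_n-Fy_{n-1}-y_n$ has the form

$$c_n=(\Gamma_n,\ -\mathrm i\kappa_n,\ (-1)^na_n').$$

Here $\kappa_2=3\kappa$ and $\kappa_n=\kappa$ otherwise, while $a_1'=a_1$, $a_2'=2a_2$, and $a_n'=2a_n+a_{n-1}$ for $n\ge3$.

We check that $(c_n,z-y_n)\le0$ at each point $z$ generating $C$. For $z=0$ and $z=y_k$, this follows from Lemma 5, because $\operatorname{Im}y_k'\ge0=\operatorname{Im}y_n'$. For $z=y_N+Rw$, it then follows from Lemma 6(d). For $z=x_j$ with $j\in\{0,1\}$, Lemmas 5 and 6(a) give

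$$(c_n,x_j-y_n)\le(\Gamma_n,X_j-Y_j)-\kappa^2\le0.$$

Thus $c_n\in N_Cy_n$, that is, $y_n=P_C(x_n-Fy_{n-1})$. Furthermore,

$$(c_n,x_{n+1}-y_n)\le K\tau_n^{-\gamma}+3\kappa^2-a_n^2\le0.$$

Hence $x_{n+1}\in H_n$, and so $x_{n+1}=P_{H_n}(x_n-Fy_n)$. By induction, our points are the iterates of Algorithm 1.

*The error.* By Lemma 6(c), $D=O_h(R)=O_h(N^{1/2-c_0h^2})$. It therefore suffices to bound each quantity on the left of (8) below by a positive constant depending only on $h$.

The point $y_N+Rw$ gives $\operatorname{gap}(y_N)/(LD)\ge\ell R/(hD)$, which settles the first quantity. For the third, $\operatorname{dist}(x_N,C)\ge|\xi_N|=2\sqrt K\,m^{-\gamma/2}$.

For the second, let $g=y_N-P_C(y_N-Fy_N)$. Since $y_N+w\in C$, the projection inequality reads $(g-Fy_N,g+w)\le0$. Therefore $\ell\le(1+\|Fy_N\|)\|g\|$, and $\|Fy_N\|\le\|SY_N\|+|\varphi_N|=O_h(1)$.

Finally, replace $V$ by the real span $V_0$ of $X_0,\dots,X_{N+1},Y_0,\dots,Y_N,w$, and replace $S$ by $P_{V_0}S|_{V_0}$. This operator is skew-symmetric, has norm at most $\eta$, and by (5) takes the same values at all $Y_n$. The argument is unchanged, and now $\dim H\le2N+7$. ∎

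We turn to the upper bound. Under (MH), Lemma 1 prevents $F_n$ from oscillating along an almost straight trajectory. To use this, we average over windows of consecutive indices.

For an integer $k\ge4$, let $I_n=\{n-k+1,\dots,n\}$, and let a bar denote the mean over $I_n$. For sequences $a,b$ in $H$, put

$$[a,b]_n=\frac1k\sum_{i\in I_n}(a_i-\bar a,b_i-\bar b)=\frac1{k^2}\sum_{i,j\in I_n}(a_i,b_i-b_j),\qquad |a|_n^2=[a,a]_n.$$

Note that $|a|_n^2\le k^{-1}\sum_{i\in I_n}\|a_i-z\|^2$ for every $z\in H$. We write $a_i^-=a_{i-1}$ and

$$U_n=\frac1k\sum_{i\in I_n}\|d_i\|^2,\qquad v_n^2=\frac1k\sum_{i=n-k}^n\|d_i\|^2,\qquad \epsilon=k^{-1/4},\qquad\Lambda=\frac{k^2-1}{24}.$$

**LEMMA 7.** Assume (MH). There is an absolute constant $k_0$ such that, for each $k\ge k_0$, some real sequence $(E_n)$ satisfies, for all $n\ge k+3$,

$$E_n+\tfrac1{72}|d|_n^2\le E_{n-1}+O(\epsilon)(v_n^2+v_{n-1}^2), \tag{9}$$

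$$|E_n/\Lambda-U_n|=O(v_n|d|_n+v_n^2/k). \tag{10}$$

**Proof.** Call an index $i$ singular if $|s_i|>\epsilon$. Define

$$(\tilde c_i,e_i,q_i)=\begin{cases}((1-s_i)c_i,\ -p_i,\ 0)&\text{if } i\text{ is singular},\\ (c_i,\ \Delta_i,\ s_ic_i)&\text{otherwise},\end{cases}$$

and let $g_i=F_i+\tilde c_i$. In both cases, $\tilde c_i\in N_Cy_i$, $p_i=q_i-e_i$, and $g_i-e_i=F_{i-1}+c_i$. For $i\ge2$, Lemma 3 gives

$$d_i=-g_i+e_i-e_{i-1}+q_{i-1}, \tag{11}$$

as well as $\|e_i\|,\|q_i\|\le\|\Delta_i\|$ and $\|g_i\|\le2\|d_i\|+\|d_{i-1}\|$.

The numbers $\mu_{ij}=(F_i-F_j,y_i-y_j)$ and $\psi_{ij}=(\tilde c_i,y_i-y_j)$ are nonnegative, and $|(q_i,y_i-y_j)|\le\epsilon\psi_{ij}$. Put

$$\mu_n=[F,y]_n=\frac1{2k^2}\sum_{i,j\in I_n}\mu_{ij},\qquad \psi_n=[\tilde c,y]_n=\frac1{k^2}\sum_{i,j\in I_n}\psi_{ij}.$$

*Step 1.* We show that

$$|\Delta|_n\le h|d|_n+O(\epsilon)(\sqrt{\mu_n}+v_n). \tag{12}$$

Let $J_-$ and $J_+$ consist of the first and the last $l=\lfloor\sqrt k\rfloor$ indices of $I_n$. Put

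$$\hat d=\frac1{kl}\Big(\sum_{j\in J_+}y_j-\sum_{j\in J_-}y_j\Big),\qquad \hat\Delta=\frac1{kl}\Big(\sum_{j\in J_+}F_j-\sum_{j\in J_-}F_j\Big).$$

These vectors equal $k^{-1}\sum_{i\in I_n}t_id_i$ and $k^{-1}\sum_{i\in I_n}t_i\Delta_i$, where $0\le t_i\le1$ and $t_i=1$ outside $J_-\cup J_+$. Hence $\|\hat d\|\le v_n$, $\|\hat\Delta\|\le hv_n$, and $\|\hat d-\bar d\|\le\sqrt2\,\epsilon v_n$.

Suppose that $i-1,i\in I_n$. Apply Lemma 1 with weight $k/(k+1)$ at $y_i$ and weight $1/(l(k+1))$ at each $y_j$, $j\in J_-$. Apply it again with $y_{i-1}$ and $J_+$ in place of $y_i$ and $J_-$. The two barycenters differ by $\frac k{k+1}(d_i-\hat d)$, and the two means of $F$ differ by $\frac k{k+1}(\Delta_i-\hat\Delta)$. Thus

$$\|\Delta_i-\hat\Delta\|\le h\|d_i-\hat d\|+O(\sqrt{\pi_i}),\qquad \pi_i=\frac1{kl}\sum_{j\in I_n}(\mu_{ij}+\mu_{i-1,j})+\frac{2\mu_n}{l^2}.$$

Here $k^{-1}\sum_i\pi_i\le6\mu_n/l=O(\epsilon^2\mu_n)$. For the first index $i$ of $I_n$, inequality (4) gives $\|\Delta_i-\hat\Delta\|\le h\|d_i-\hat d\|+v_n$. The Minkowski inequality now yields (12).

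*Step 2.* We show that

$$|e|_n^2\le2|\Delta|_n^2+O(\epsilon v_n^2). \tag{13}$$

This is clear if $I_n$ has no singular index. Otherwise, let $i\le j$ be its first and last singular indices. For $t\in I_n\setminus[i,j]$, we have $e_t=\Delta_t$. For $i\le t\le j$,

$$\|e_t-\bar\Delta\|^2\le2\|\Delta_t\|^2+2\|\bar\Delta\|^2=2\|\Delta_t-\bar\Delta\|^2+4(\Delta_t,\bar\Delta).$$

Summation gives $|e|_n^2\le2|\Delta|_n^2+\frac4k(F_j-F_{i-1},\bar\Delta)$. At a singular $t\in I_n$, inequality (4) gives $\|c_t\|\le\|\Delta_t\|/\epsilon$. By (3), both $\|F_{t-1}\|$ and $\|F_t\|$ are then $O(\sqrt k\,v_n/\epsilon)$. Since $\|\bar\Delta\|\le v_n$ and $k^{-1/2}/\epsilon=\epsilon$, we obtain (13).

Now combine (12) and (13), using $h<1/3$ and $(a+b)^2\le\frac{17}{16}a^2+17b^2$. For $k$ above an absolute constant,

$$|e|_n^2\le\tfrac{17}{72}|d|_n^2+\mu_n+O(\epsilon v_n^2). \tag{14}$$

The same argument applies to the window $I_{n-1}$.

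*Step 3.* We have

$$[q^-,y]_n=\frac1k\sum_{i\in I_{n-1}}(q_i,d_{i+1})+\frac1{k^2}\sum_{i\in I_{n-1}}\sum_{j\in I_n}(q_i,y_i-y_j).$$

In the first sum, $(q_i,d_{i+1})\le\epsilon\psi_{i,i+1}\le\epsilon(g_{i+1}-g_i,d_{i+1})$. In the second, every pair $(i,j)$ except $(n-k,n)$ lies in $I_n\times I_n$ or in $I_{n-1}\times I_{n-1}$. The exceptional term is at most $k^{3/2}v_n^2$. Consequently,

$$[q^-,y]_n\le\epsilon(\psi_n+\psi_{n-1})+O(\epsilon)(v_n^2+v_{n-1}^2). \tag{15}$$

*Step 4.* Apply $[\,\cdot\,,y]_n$ to (11) and use $y^-=y-d$. This gives

$$\tfrac12|y|_n^2-[e,y]_n+\tfrac12|d|_n^2+\mu_n+\psi_n=\tfrac12|y|_{n-1}^2-[e,y]_{n-1}-[e^-,d]_n+[q^-,y]_n.$$

We have $-[e^-,d]_n\le\frac14|d|_n^2+|e|_{n-1}^2$. For $\epsilon\le1/2$, inequalities (14) and (15) therefore give (9) with

$$E_n=\tfrac12|y|_n^2-[e,y]_n+\tfrac{17}{72}|d|_n^2+\mu_n+\tfrac12\psi_n.$$

Since $|y|_n\le kv_n$ and $\mu_n+\psi_n=[g,y]_n$, we have $E_n=\frac12|y|_n^2+O(kv_n^2)$. For $i,j\in I_n$, we also have $\|y_i-y_j-(i-j)\bar d\|\le k|d|_n$. The variance of $k$ consecutive integers is $2\Lambda$, so $|y|_n$ differs from $\sqrt{2\Lambda}\,\|\bar d\|$ by at most $k|d|_n$. Together with $U_n=\|\bar d\|^2+|d|_n^2\le v_n^2$, this proves (10). ∎

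**THEOREM 2.** Let $A$ be $L$-Lipschitz on $H$ and satisfy (MH), let $\lambda\in(0,1/(3L))$, and let $z\in VI(A,C)$. Then, with an absolute constant $c_1$, Algorithm 1 satisfies

$$r(y_N)\le c_1\frac{\|x_0-z\|+\|y_0-z\|}{\lambda\sqrt N}\qquad\forall N\ge2.$$

**Proof.** By Lemma 3, $\lambda r(y_N)\le\|F_N+c_N\|\le2\|d_N\|+\|d_{N-1}\|$. In view of Lemma 4, it suffices to prove that $N\|d_N\|^2=O(\Sigma)$ for all $N\ge1$.

All intervals below consist of integers, and $\langle J\rangle$ denotes the mean of $\|d_i\|^2$ over an interval $J$. Let $T_0$ be a large absolute integer, specified at the end; the constants in the intermediate estimates do not depend on it. We may assume that $N\ge T_0$.

Since $d_n\to0$, the quantity $\min\{n,N\}\langle(n-T_0,n]\rangle$ attains its maximum over $n\ge T_0$ at some $n_*$. Put $Q=\langle(n_*-T_0,n_*]\rangle$. Then $N\|d_N\|^2\le T_0n_*Q$, and we will prove that

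$$n_*Q\le24\Sigma. \tag{16}$$

This is immediate if $n_*<12T_0$, so let $n_*\ge12T_0$. By maximality, $\langle(n-T_0,n]\rangle\le2Q$ for $n\ge n_*/2$. Hence $\langle J\rangle\le4Q$ for every interval $J\subset(n_*/2,\infty)$ with at least $T_0$ elements.

Put $n'=n_*+T_0$ and $J_T=(n'-2T,n'-T]$, so that $\langle J_{T_0}\rangle=Q$. For an integer $T\in[T_0,n_*/12]$, apply Lemma 7 with $k=\lceil T^{6/13}\rceil$. If $T_0$ is large, then $k_0\le k\le T-3$. Since $n'-6T>n_*/2$,

$$\sum_{n'-5T<n\le n'+T}v_n^2=O(TQ). \tag{17}$$

We can therefore choose $a\in(n'-5T,n'-4T]$ and $b\in(n',n'+T]$ with $v_a^2,v_b^2=O(Q)$. By (10), $|E_a|,|E_b|=O(k^2Q)$. Summing (9) over $(a,b]$ gives

$$\sum_{n'-4T<n\le n'}|d|_n^2=O\big((k^2+\epsilon T)Q\big). \tag{18}$$

Consider the intervals $P=(n'-4T+k,n'-2T]$ and $P'=(n'-2T,n'-T+k]$. Each has at least $T$ elements. By (9) and (17), $E_j\le E_i+O(\epsilon TQ)$ for all $i\in P$ and $j\in P'$. We average this inequality and use (10), (17), (18), and the Cauchy–Schwarz inequality:

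$$\frac1{T+k}\sum_{n\in P'}U_n\le\frac1{2T-k}\sum_{n\in P}U_n+O(Q)\Big(\frac{\epsilon T}{k^2}+\sqrt{\frac{k^2}T+\epsilon}+\frac1k\Big).$$

By the choice of $k$, the last term is $O(T^{-1/26}Q)$. Counting the windows that contain a given index shows that $\sum_{n\in P'}U_n\ge T\langle J_T\rangle$ and $\sum_{n\in P}U_n\le2T\langle J_{2T}\rangle$. Since both $\langle J_T\rangle$ and $\langle J_{2T}\rangle$ are at most $4Q$,

$$\langle J_T\rangle\le\langle J_{2T}\rangle+O(T^{-1/26}Q).$$

Apply this to $T=T_0,2T_0,4T_0,\dots$, and let $T_*$ be the first term of this sequence that exceeds $n_*/12$. The errors add up to $O(T_0^{-1/26}Q)$, which is at most $Q/2$ for a suitable absolute $T_0$. Hence $\langle J_{T_*}\rangle\ge Q/2$, and $\Sigma\ge T_*Q/2\ge n_*Q/24$. This proves (16). ∎

**Comment 1.** Theorem 1 remains valid if $C$ is required to be a convex body with nonempty interior, instead of a polytope, and $A$ to be monotone on a neighborhood of $C$.

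To see this, write the finite-dimensional example as $F(p,\xi)=(S'p,\varphi(p))$, where $S'$ is skew-symmetric and both $S'$ and $\varphi$ are $h/3$-Lipschitz. Replace $\varphi$ by a sufficiently close mollification, and let $B$ bound the norm of its Hessian. On the slab $|\xi|\le t$, put

$$F_t(p,\xi)=(S'p+tBp-\xi\nabla\varphi(p),\ \varphi(p)).$$

The Jacobian has a positive semidefinite symmetric part, and its norm is at most $2h/3+2tB\le h$ for small $t$. Extend $F_t$ to $H$ by composing it with the projection onto the slab, and replace $C$ by its closed $t/2$-neighborhood. Since $c_n\ne0$ for $1\le n\le N$, the first $N$ iterations vary continuously under these perturbations, as do the quantities in (8). For small $t$, inequality (8) thus holds with $c(h)/2$.

**Comment 2.** The order in Theorem 2 is exact, in agreement with [8]. For $N\ge h^{-2}$, take $C=H=\mathbb C$, $\theta=N^{-1/2}$, and $\lambda Ax=-\mathrm i\omega x$. Then $x_n=\zeta^n$, $y_n=(2-\zeta^{-1})\zeta^n$ is a trajectory of Algorithm 1, and $\lambda r(y_N)=\sin\theta\cos^N\theta$ is of order $N^{-1/2}$.

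**Comment 3.** We have not optimized $c_0$ or $c_1$, and we do not determine the exact worst-case exponent under (MC). Theorem 1 concerns bounds that are uniform over problems and dimensions; it makes no claim about the asymptotics on a single fixed problem.

In summary, for every constant step $\lambda\in(0,1/(3L))$, Algorithm 1 retains the last-iterate rate of the Popov method when the Lipschitz mapping is monotone on the whole space. When the mapping is monotone only on the admissible set, saving one projection increases the worst-case error by at least a power of $N$.
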